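# Almost-Linear State Aggregation without an Embedding: Perfect-Recall Indexing and a Sharp Margin for Exact Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Bisimulation metrics say which states of a Markov decision process can be merged. Computing them visits every pair of states, and sub-quadratic alternatives rely on an embedding that may miss the pairs that matter. We show that certified aggregation needs neither a pair sweep nor a given embedding. For any MDP with $n$ states and branching $b$, any horizon $T$, tolerance $\varepsilon$ and integer $k\le\log n$, a deterministic algorithm hashes the states in time $\widetilde O(Tn^{1+3/k})$. Every pair that is $\varepsilon$-bisimilar for $T$ steps shares a bucket, and every pair sharing a bucket is $\alpha\varepsilon$-bisimilar for $T$ steps, where $\alpha=(bT\log n)^{O(k)}$. The main step is a way to compress a behavioral distance whose error accumulates additively over the horizon. The index yields an abstraction with no more states than the best $\varepsilon$-homogeneous partition and with value error $2\alpha\varepsilon/(1-\gamma)^3$. It also recovers the clusters of the Kantorovich bisimulation metric exactly when distances between clusters are at least $\Delta$ and distances within them are at most $\Delta^2$ divided by a polynomial overhead. The exponent is sharp: at $4\Delta^2$, recovery needs nearly quadratic time under the Orthogonal Vectors hypothesis.

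## 1 Introduction

State aggregation replaces an MDP by a smaller one in which states of similar behavior are merged. The bisimulation metric $d$ of Ferns et al. (2004) says when this is safe: merging states at small distance changes optimal values little. When similarity is exact, partition refinement finds the smallest model in near-linear time (Paige and Tarjan 1987; Derisavi et al. 2003). An estimated model rarely has exact symmetries, however, and arbitrarily small noise can make refinement return the original state space.

Tolerating noise has meant working on pairs of states. Shihab and Mondal (2026) avoid the quadratic sweep by updating only the pairs retrieved by a nearest-neighbor index, and they show that the error is then set by the pairs the index never retrieves. Their certificate exposes a poor embedding but does not supply a good one. This leaves the underlying question open. Can the states that ought to be merged be found in sub-quadratic time, when nothing is known about the geometry of the MDP?

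The natural attempt builds the index along with the iteration. One hashes states by their rewards, then by their distributions over the resulting buckets, and so on. Each round distorts distances by some factor $c>1$, and the next round hashes the distorted distances. After $T$ rounds the loss is $c^T$. For the metric $d$ itself, a loss superpolynomial in the horizon is unavoidable under a standard hypothesis (Proposition 9).

Aggregation does not have to pay this loss. Approximate bisimulation requires the successors of similar states to be similar except with small probability, so it can be analyzed along chains of short steps. We use hashing only to divide the state space into regions, and we recompute distances inside each region from the previous round. A round then loses a factor $1+1/T$ and a fixed additive term. Both remain affordable over $T$ rounds.

Our contributions are the following.

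- We construct a deterministic index with perfect recall for $T$-step $\varepsilon$-bisimilarity. For every fixed $\zeta>0$ it is built in time $\widetilde O(Tn^{1+\zeta})$, with distortion polynomial in the horizon, the branching and $\log n$ (Theorem 1). It gives two-sided bounds for every pair of states (Corollary 6).
- We obtain a noise-tolerant form of model minimization in the same time, with guarantees on both size and value error (Theorem 7).
- We recover the clusters of $d$ exactly under a quadratic margin, however many clusters there are (Theorem 8).
- We show that the quadratic margin is necessary under the Orthogonal Vectors hypothesis (Proposition 9).

## 2 Setup and Related Work

Let $(\mathcal S,\mathcal A,P,R,\gamma)$ be a finite MDP with $n=|\mathcal S|\ge2$, rewards in $[0,1]$ and $\gamma\in(0,1)$. Write $H=1/(1-\gamma)$. The bisimulation metric is the unique solution of

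$$
d(x,y)=\max_a\Big[\,|R(x,a)-R(y,a)|+\gamma\,W_1^d\big(P(\cdot\mid x,a),P(\cdot\mid y,a)\big)\Big],
$$

where $W_1^d$ is the Kantorovich distance with ground cost $d$. It satisfies $d\le H$ and $|V^*(x)-V^*(y)|\le d(x,y)$ (Ferns et al. 2004).

**Assumption 1 (Bounded branching).** Every $P(\cdot\mid x,a)$ is supported on at most $m$ states.

This is the support assumption of Shihab and Mondal. Put $b=|\mathcal A|m$, and let $\operatorname{succ}(x)$ be the set of at most $b$ possible successors of $x$. We count arithmetic operations, comparisons and roundings. The notation $\widetilde O$ hides a fixed polynomial in $b$ and $\log(nT)$.

Fix $\varepsilon>0$ and a cost $F:\mathcal S^2\to[0,\infty]$. Call $(x,y)$ *$r$-matched under $F$* if, for every action $a$,

$$
|R(x,a)-R(y,a)|\le r\varepsilon
\quad\text{and}\quad
\pi\{F>r\}\le r\varepsilon
\ \text{ for some coupling $\pi$ of } P(\cdot\mid x,a),\,P(\cdot\mid y,a).
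$$

Let $\Lambda F(x,y)$ be the least such $r\ge0$. This is the Lévy–Prokhorov lifting, measured in units of $\varepsilon$. Define

$$
p_t=\varepsilon\,\Lambda^t0 .
$$

By rescaling, the pseudometric $p_t\le1$ does not depend on $\varepsilon$. The relation $p_t(x,y)\le\varepsilon$ is *$\varepsilon$-bisimilarity for $t$ steps* (Desharnais et al. 2008; Bian and Abate 2017), with rewards compared up to $\varepsilon$. It controls the bisimulation metric:

$$
d\le H^2p_T+\gamma^TH. \tag{1}
$$

Appendix E gives the short proof.

A partition is *$\varepsilon$-homogeneous* if, under each action, any two states of a block have rewards within $\varepsilon$ and distributions over blocks within $\varepsilon$ in total variation. Let $N_\varepsilon$ be the least number of blocks in such a partition. Suppose the MDP is obtained from one with $N$ bisimulation classes by changing each reward and each transition distribution by at most $\varepsilon/2$. Then $N_\varepsilon\le N$.

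Homogeneous partitions go back to Dean et al. (1997). Even-Dar and Mansour (2003) showed that approximate minimization is NP-hard and gave a polynomial-time bicriteria algorithm. The closest work in aim is that of Kiefer and Tang (2021), who minimize perturbed Markov chains in polynomial time. They prove error bounds and evaluate the size of the quotient empirically. Desharnais et al. (2008) compute $\varepsilon$-bisimilarity by network flows on pairs of states. Desharnais and Sokolova (2025) identify its distance as a fixed point of the Lévy–Prokhorov lifting, and Spork et al. (2024) compare the variants of the notion. Learned distances (Castro et al. 2021; Zhang et al. 2021) scale well but carry no worst-case recall guarantee. We know of no published sub-quadratic algorithm that, without a geometric assumption, has distortion polynomial in the horizon.

Two subroutines adapt known techniques. Lemma 2 combines Indyk's (2001) separators for $\ell_\infty$ with region growing (Leighton and Rao 1999) and multiplicative weights. Lemma 3 is the hierarchy of Thorup and Zwick (2005), derandomized as by Roditty et al. (2005). Trading a multiplicative error for an additive one is the idea of near-additive spanners (Elkin and Peleg 2004). Controlling distortion across many rounds of compression is also central to Andoni and Nosatzki (2020). The new step here, in Lemmas 4 and 5, makes such a trade for a distance that is never available explicitly, in a form that survives the next lifting.

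## 3 Algorithms: the Index and Its Rebuilding Step

Let $\ell=\lceil\log_2n\rceil$, and fix integers $T\ge1$ and $1\le k\le\ell$. The parameters are

$$
c=432\,b^2\ell^2,\qquad Q=5Tc,\qquad \beta=Q(2Q+1)^{k-1},\qquad \alpha=6T\beta,
$$

$$
\lambda=1+1/T,\qquad q=\lceil n^{1/k}(1+\ln n)\rceil,\qquad D=kq .
$$

The algorithm maintains a sparse embedding of its own. A *chart* is a function $\varphi_h:\mathcal S\to\{0,\dots,\beta\}$, stored on its support. A *quasi-metric* is a finite nonnegative function that vanishes on the diagonal and satisfies the triangle inequality. It need not be symmetric.

An *atlas for a quasi-metric $\rho$* is a family of charts, together with a *home chart* $h(x)$ for each state $x$, such that:

- **(A1)** Every state lies in the support of at most $D$ charts.
- **(A2)** We have $\varphi_{h(x)}(x)>c$, and $\rho(x,y)\le\lambda\big(\varphi_{h(x)}(x)-c\big)$ for every $y$ in the support of $\varphi_{h(x)}$.

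A chart can be pictured as a tent. Condition (A2) says that the height of $x$ in its home tent nearly bounds the distance from $x$ to every other point of that tent. An atlas defines

$$
g(x,y)=\max_h|\varphi_h(x)-\varphi_h(y)|,
\qquad
\bar g(x,y)=\begin{cases}g(x,y)&\text{if }g(x,y)\le c,\\ \infty&\text{otherwise.}\end{cases}
$$

An *index* is a list of partitions of $\mathcal S$, whose parts are called *buckets*. Two states are *adjacent* if they share a bucket. We write $\operatorname{hop}$ for distance in this graph and $B(o,r)$ for its closed balls. The edges of the graph are never listed.

> **Algorithm 1: Perfect-recall index**
>
> 1. Start with the atlas consisting of the single constant chart $Q$.
> 2. For $t=1,\dots,T$:
>    - hash the states using the current atlas (Lemma 2);
>    - select balls in the resulting graph (Lemma 3);
>    - replace the atlas by the output of Algorithm 2.
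> 3. Return the last index.

> **Algorithm 2: Rebuilding the atlas**
>
> For each selected pair $(o,r)$:
>
> 1. Let $U=B(o,Qr)$ and $W=\bigcup_{x\in U}\operatorname{succ}(x)$.
> 2. For each $u\in\operatorname{succ}(o)$, compute $F(u,\cdot)$ on $W$ from the old atlas (Lemma 4).
> 3. Create the chart that vanishes outside $U$ and on $U$ equals
> $$\varphi'_{o,r}(x)=\Big(Qr-\max\big\{\operatorname{hop}(o,x),\ \lceil\Lambda F(o,x)\rceil\big\}\Big)_+ .$$
>
> Give each state $x$ a home chart $(o,r)$ with $\operatorname{hop}(o,x)\le r$.

## 4 Guarantees

**Theorem 1 (Perfect-recall index).** *Under Assumption 1, Algorithm 1 runs deterministically in time $\widetilde O(Tn^{1+3/k})$. It returns $O(b^2\log n)$ partitions such that, for all states $x,y$,*

$$
p_T(x,y)\le\varepsilon
\ \Longrightarrow\
x,y\text{ share a bucket}
\ \Longrightarrow\
p_T(x,y)\le\alpha\varepsilon .
$$

*Here $\alpha=O(b^2T\log^2n)^k\cdot T$.*

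*Proof in Appendix D.* For fixed $k$ the distortion is polynomial in $b$, $T$ and $\log n$, and $k=4$ already makes the dependence of the time on $n$ sub-quadratic. If $bT=n^{o(1)}$, take $k\approx\sqrt{\log n/\log(bT\ell)}$. The time is then $n^{1+o(1)}$ and the distortion is $n^{o(1)}$.

The proof rests on four lemmas. The first hashes one lifting of the current embedding, at a loss of $c$. The second finds large balls that overlap little and whose small cores cover the state space.

**Lemma 2 (Hashing).** *Given an atlas, one can compute in time $\widetilde O(nD)$ an index of $O(b^2\ell)$ partitions such that*

$$
\Lambda\bar g(x,y)\le1\ \Longrightarrow\ x,y\text{ are adjacent}\ \Longrightarrow\ \Lambda\bar g(x,y)\le c .
$$

*Proof in Appendix B.*

**Lemma 3 (Balls).** *Given such an index, one can select in time $\widetilde O(nD)$ a set of pairs $(o,r)$, with integers $1\le r\le\beta/Q$, such that the balls $B(o,r)$ cover $\mathcal S$ and each state lies in at most $D$ of the balls $B(o,Qr)$.*

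*Proof in Appendix C.*

The distance $g$ saturates at the height of the charts, so it cannot serve as the ground cost for the next round. The next lemma continues it to long range, and shows that the continuation can be bounded on any set of states at a cost proportional to the size of that set.

**Lemma 4 (Continuation).** *For every atlas for $\rho$ there is a quasi-metric $\sigma$ with the following properties.*

*(a) $\rho\le\lambda(\sigma+\beta)$ and $\sigma\le\bar g$.*

*(b) Given $u\in W\subseteq\mathcal S$, one can compute from the atlas alone, in time $\widetilde O(|W|D^2)$, a function $F(u,\cdot):W\to[0,\infty]$ such that, for all $v,v'\in W$,*

$$
F(u,u)=0,\qquad \sigma(u,v)\le F(u,v),\qquad F(u,v')\le F(u,v)+\bar g(v,v').
$$

**Lemma 5 (Rebuilding).** *Given an atlas for $\rho$, let $\sigma$ be as in Lemma 4. Algorithm 2 returns an atlas for $\Lambda\sigma$ in time $\widetilde O(nD^3)$. Its distance $g'$ satisfies $g'(x,y)\le1$ whenever $\Lambda\bar g(x,y)\le1$.*

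*Proofs in Appendix D.* The hashing loss $c$ does not appear as a factor in Lemma 5. The only multiplicative loss per round is the factor $\lambda$ in Lemma 4(a), and $\lambda^T<3$.

**Corollary 6 (Two-sided bounds for all pairs).** *Build the index for $\varepsilon=2^{-i}$, $i=0,\dots,I$, and label each state by its $O((I+1)b^2\log n)$ buckets. For a pair $x,y$, let $i$ be the largest scale at which it shares a bucket. Then $p_T(x,y)\le\alpha2^{-i}$, and if $i<I$ then $p_T(x,y)>2^{-i-1}$.*

This follows directly from Theorem 1. The scale $i$ exists because $p_T\le1$.

### 4.1 Aggregation and Exact Recovery

Choose any unassigned state as a representative, assign to it itself and every unassigned state adjacent to it, and repeat. Let $\psi(x)$ be the representative of $x$. The *abstract MDP* has the representatives as states. Each keeps its rewards, and its transitions are pushed forward by $\psi$. Let $\bar V^*$ be the optimal value function of the abstract MDP.

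**Theorem 7 (Noise-tolerant minimization).** *Let $\varepsilon\in(0,1)$ and $T=\lceil H\ln(1/\varepsilon)\rceil$. The abstract MDP is computed in time $\widetilde O(Tn^{1+3/k})$ and has at most $N_\varepsilon$ states. For every state $x$,*

$$
d(x,\psi(x))\le2\alpha H^2\varepsilon,
\qquad
|V^*(x)-\bar V^*(\psi(x))|\le2\alpha H^3\varepsilon .
$$

*Proof in Appendix E.*

Say that an MDP has *margin $(\tau,\Delta)$*, with $2\tau<\Delta\le1$, if no pair satisfies $\tau<d(x,y)<\Delta$. The relation $d\le\tau$ is then an equivalence, and we call its classes the *clusters*. They form the single-linkage clustering of $d$ at every threshold in $[\tau,\Delta)$, which is the object Shihab and Mondal seek to certify.

**Theorem 8 (Exact recovery).** *Let $T=\lceil H\ln(4H/\Delta)\rceil$. If the MDP has margin $(\tau,\Delta)$ with*

$$
\tau\le\frac{\gamma\,\Delta^2}{4\alpha H^2},
$$

*then its clusters can be computed exactly, given only $\Delta$, in deterministic time $\widetilde O(Tn^{1+3/k})$. Whether or not the margin holds, every state is at distance at most $\Delta/2$ from its representative.*

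*Proof in Appendix E.*

The square is not an artifact of the analysis. The Orthogonal Vectors (OV) problem asks whether two lists of $N=2^\nu$ Boolean vectors of dimension $\nu^2$ contain an orthogonal pair, one from each list. The OV hypothesis states that no algorithm solves it in time $O(N^{2-\zeta})$ for any $\zeta>0$. It follows from the Strong Exponential Time Hypothesis (Williams 2005).

**Proposition 9 (The quadratic margin is necessary).** *Assume the OV hypothesis, and let $\zeta>0$. The following hold already for two actions, $m=2$ and $H=(\log n)^{O(1)}$.*

*(i) No algorithm with running time $n^{2-\zeta}(H/\Delta)^{O(1)}$ recovers the clusters under margin $(4\Delta^2,\Delta)$, even when $\Delta=2^{-\Theta(\sqrt{\log n})}$.*

*(ii) No algorithm with running time $n^{2-\zeta}H^{O(1)}$ approximates $d$ on a given pair within a factor $(H\log n)^{O(1)}$.*

*Proof in Appendix F.* In this regime, for fixed $k$, Theorem 8 applies when $\tau\le\Delta^2/(\log n)^{O(k)}$. The boundary between time $n^{1+\zeta}$ and nearly quadratic time is therefore located up to a polylogarithmic factor in $\tau$.

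## 5 Discussion

**Why the loss does not compound.** Hashing locates a state only to within $c$ times the radius of its core. Each chart extends $5Tc$ times that radius, so the uncertainty is an $O(1/T)$ fraction of the chart. A path that crosses many charts loses this fraction in each, which gives the factor $\lambda$. Its unfinished last chart costs $\beta$. The next lifting passes the additive term through unchanged, because $\Lambda(\sigma+\beta)\le\Lambda\sigma+\beta$.

**Scope of the guarantee.** The index approximates $p_T$. Without a margin it bounds $d$ only from above, and Proposition 9(ii) shows that this restriction is necessary. Theorem 7 is a bicriteria result, and its output need not itself be homogeneous. The factor $\alpha$ is large at practical sizes, and we make no empirical claim. The lower bound of Shihab and Mondal for reward-oblivious coverage does not apply, since our index reads the rewards.

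**Matching actions up to renaming.** Theorem 1 also holds if each action of either state may be matched by any action of the other, as in lax bisimulation (Taylor et al. 2009). Lemma 10 is unchanged. In Appendix B, the signature becomes the set of per-action signatures, and $6b+1$ shifts replace $3b+1$. With point-mass transitions this covers the finite-horizon approximate bisimulation of nondeterministic systems with scalar observations (Girard and Pappas 2007).

**What remains open.** We do not know whether the distortion can be made independent of $m$. Nor do we know whether its exponent in $T$ must grow as the running time approaches linear.

## 6 Conclusion

Approximate bisimilarity can be indexed with perfect recall in almost-linear time, with no embedding supplied and no exponential loss in the horizon. The index gives an abstraction as small as the best homogeneous partition, with a certified value error. It recovers the clusters of the bisimulation metric under a quadratic margin, and under the OV hypothesis that exponent cannot be improved.

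# Technical Appendix

## A Basic Properties of the Lifting

**Lemma 10.**

*(a) A pair is $r$-matched under $F$ if and only if $r\ge\Lambda F(x,y)$. This depends only on the values of $F$ on $\operatorname{succ}(x)\times\operatorname{succ}(y)$ and can be tested in time $b^{O(1)}$.*

*(b) $\Lambda$ is monotone, and $\Lambda(\mu F+\kappa)\le\mu\Lambda F+\kappa$ for constants $\mu\ge1$ and $\kappa\ge0$.*

*(c) If $F(u,u)=0$ for all $u\in\operatorname{succ}(x)$, then $\Lambda F(x,x)=0$.*

*(d) If $F(u,w)\le F'(u,v)+F''(v,w)$ on $\operatorname{succ}(x)\times\operatorname{succ}(y)\times\operatorname{succ}(z)$, then*

$$
\Lambda F(x,z)\le\Lambda F'(x,y)+\Lambda F''(y,z).
$$

*In particular, $\Lambda$ preserves quasi-metrics. It also preserves symmetry.*

*Proof.* (a) For each action, $\min_\pi\pi\{F>r\}$ is a nonincreasing, right-continuous step function of $r$. The feasible values of $r$ therefore form a closed half-line, which contains $1/\varepsilon$. The largest mass a coupling can place on $\{F\le r\}$ is a maximum flow in a bipartite network with at most $m$ nodes on each side.

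(b) Increasing $F$ enlarges the event $\{F>r\}$. A pair that is $r$-matched under $F$ is $(\mu r+\kappa)$-matched under $\mu F+\kappa$, using the same couplings.

(c) Use the diagonal couplings.

(d) Let $r'$ and $r''$ be the two terms on the right. For each action, glue the two couplings along their common marginal. Outside an event of probability at most $(r'+r'')\varepsilon$, we have $F(u,w)\le r'+r''$. The reward differences add as well. Symmetry is preserved by transposing couplings. ∎

## B Proof of Lemma 2

**Partitions of the successors.** We first construct $8b\ell$ partitions of $\mathcal S$ into *cells*, each partition with a set of *exposed* states, such that:

- **(P1)** Every cell has $g$-diameter at most $c$.
- **(P2)** If $g(u,v)\le1$ and $u,v$ lie in different cells, then $u$ or $v$ is exposed.
- **(P3)** Each state is exposed in at most $3\ell$ of the partitions.

Give each state a weight $\mu(x)$, initially $1$, and double it after each partition in which $x$ is exposed. We will ensure that each partition exposes weight at most $\mu(\mathcal S)/(8b)$. By induction, at all times

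$$
\mu(\mathcal S)\le n\big(1+\tfrac1{8b}\big)^{8b\ell}\le(2e)^\ell\le2^{3\ell},
$$

which gives (P3).

To build one partition, start with the single cell $\mathcal S$ and process the charts in turn. While the values of $\varphi_h$ on some cell $V$ span an interval of length greater than $c$, split $V$ as follows.

For an integer level $i$ strictly inside that interval, let $V_<$, $V_=$ and $V_>$ be the parts of $V$ where $\varphi_h$ is below, equal to and above $i$. Put $\theta=1/(24b\ell)$, and call $i$ *light* if

$$
\mu(V_=)\le\theta\min\{\mu(V_<),\mu(V_>)\}.
$$

At a level that is not light and has $\mu(V_<)\le\mu(V_>)$, the cumulative weight from below grows by a factor greater than $1+\theta$. This weight lies between $1$ and $2^{3\ell}$, and $(1+\theta)^{1/\theta}\ge2$. So there are fewer than $3\ell/\theta$ such levels. The same holds from above. Hence fewer than $144b\ell^2\le c/3$ levels are not light.

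The closed middle third of the interval contains at least $c/3$ integers, so it contains a light level. At that level, split off the lighter of $V_<$ and $V_>$ as a new cell, keep the remainder as the other cell, and expose $V_=$.

When all charts have been processed, (P1) holds. If a split separates two states with $g\le1$, one of them lies in $V_=$, which gives (P2).

To bound the exposed weight, charge $\theta\mu(x)$ to each state $x$ on the lighter side. These charges cover $\mu(V_=)$. Each time $x$ is charged, the weight of its cell at least halves, so $x$ is charged at most $3\ell$ times. The exposed weight is therefore at most $3\ell\theta\,\mu(\mathcal S)=\mu(\mathcal S)/(8b)$, as required.

For the running time, processing $\varphi_h$ touches only its support. Within each cell, the states with $\varphi_h=0$ are treated as one item of known weight and keep the cell's identifier. An empty level is light, so the search for a light level passes only over occupied levels. Each split shrinks the span to at most two thirds, so the splitting has depth $O(\log\beta)$. By (A1), all the partitions take time $\widetilde O(nD)$.

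**Buckets.** Put $\omega=(3b+1)\varepsilon$. For each partition above and each shift $j\in\{0,\dots,3b\}$, define the *signature* of $x$ by applying

$$
z\mapsto\lfloor(z+j\varepsilon)/\omega\rfloor
$$

to every reward $R(x,a)$ and every cell probability $P(V\mid x,a)$. Zero maps to zero, so a signature has at most $2b$ nonzero entries. The buckets are the classes of equal signature, found by sorting. This gives $8b\ell(3b+1)$ partitions.

Suppose $\Lambda\bar g(x,y)\le1$. The set $\operatorname{succ}(x)\cup\operatorname{succ}(y)$ has at most $2b$ states, and $2b\cdot3\ell<8b\ell$. By (P3), some partition exposes none of them. By (P2), for each action some coupling places the two successors in a common cell of that partition with probability at least $1-\varepsilon$. So corresponding cell probabilities of $x$ and $y$ differ by at most $\varepsilon$, as do their rewards. At most $|\mathcal A|+2b\le3b$ of these numbers differ at all.

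Two numbers $z<z'\le z+\varepsilon$ are separated by shift $j$ only if $(z,z']$ meets $\omega\mathbb Z-j\varepsilon$. These $3b+1$ sets partition $\varepsilon\mathbb Z$, and $(z,z']$ contains at most one point of $\varepsilon\mathbb Z$. Each differing number thus rules out at most one shift, and some shift gives equal signatures.

Conversely, suppose $x$ and $y$ have equal signatures. Their rewards differ by less than $\omega$. For each action, their cell probabilities differ on at most $2m$ cells, by less than $\omega$ on each. The total variation distance between their distributions over cells is thus at most $m\omega\le c\varepsilon$. Some coupling places both successors in one cell with probability at least $1-c\varepsilon$, and there $\bar g\le c$ by (P1). Hence $\Lambda\bar g(x,y)\le c$. ∎

## C Proof of Lemma 3

Let $r_j=(2Q+1)^j$ and $A_0=\mathcal S$. Given $A_j$, let $N_j(y)$ list the $q$ members of $A_j$ nearest to $y$, with ties broken by a fixed order. If the component of $y$ contains fewer than $q$ members, list them all. Let $A_{j+1}\subseteq A_j$ be a greedy hitting set for the lists of size $q$.

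If $|A_j|<q$, then $A_{j+1}$ is empty. Otherwise each greedy choice hits at least a fraction $q/|A_j|$ of the remaining lists, so

$$
|A_{j+1}|\le\frac{|A_j|}{q}\ln n+1\le|A_j|\,n^{-1/k}.
$$

Thus $|A_{k-1}|\le n^{1/k}<q$ and $A_k=\emptyset$.

For $j<k$, select $(o,r_j)$ whenever $o\in A_j$ and $\operatorname{hop}(o,A_{j+1})>2Qr_j$. The distance to the empty set is infinite.

**Covering.** Given $x$, take the largest $j$ with $\operatorname{hop}(x,A_j)\le r_j$, and let $o\in A_j$ be nearest to $x$. Then

$$
\operatorname{hop}(o,A_{j+1})>r_{j+1}-r_j=2Qr_j .
$$

So $(o,r_j)$ is selected, and $x\in B(o,r_j)$.

**Overlap.** Suppose $(o,r_j)$ is selected and $y\in B(o,Qr_j)$. Then

$$
\operatorname{hop}(y,A_{j+1})>Qr_j\ge\operatorname{hop}(y,o).
$$

The list $N_j(y)$ either contains all members of $A_j$ in the component of $y$, or contains a member of $A_{j+1}$, which is farther from $y$ than $o$. In both cases $o\in N_j(y)$. Hence $y$ lies in at most $kq=D$ of the large balls.

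**Time.** All searches run in the incidence graph of states and buckets, which has $O(nb^2\ell)$ edges. The lists $N_j$ come from a simultaneous breadth-first search from $A_j$ in which each vertex keeps and forwards only its $q$ best sources. This takes time $\widetilde O(nq)$, as does the greedy hitting set. A ball is listed in time $\widetilde O(1)$ per member, since each scanned bucket lies inside the ball and is scanned once. ∎

## D Proofs of Lemmas 4 and 5 and Theorem 1

**Proof of Lemma 4.** For a vector $C$ that assigns a value in $\mathbb R\cup\{\infty\}$ to each chart, define its *envelope*

$$
\Phi_C(x)=\min_{h:\ \varphi_h(x)>0}\big(C(h)-\varphi_h(x)\big).
$$

Call $C$ *consistent at $x$* if

$$
C(h(x))-\varphi_{h(x)}(x)\le C(h)-\varphi_h(x)
\qquad\text{whenever }0<\varphi_h(x)\le c. \tag{2}
$$

If $C$ is consistent at $x$, then

$$
\Phi_C(y)\le\Phi_C(x)+\bar g(x,y)\qquad\text{for every }y. \tag{3}
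$$

Indeed, by (2) and (A2), the minimum defining $\Phi_C(x)$ is attained at a chart $h$ with $\varphi_h(x)>c$. If $g(x,y)\le c$, then $\varphi_h(y)>0$, so

$$
\Phi_C(y)\le C(h)-\varphi_h(y)\le\Phi_C(x)+g(x,y).
$$

If $g(x,y)>c$, there is nothing to prove.

*Part (a).* For each state $z$, set

$$
C_z(h)=c+\lambda^{-1}\max\{\rho(z,y):\varphi_h(y)>0\},
$$

and write $\Phi_z$ for its envelope. For every chart with $\varphi_h(x)>0$,

$$
C_z(h)-\varphi_h(x)\ge\lambda^{-1}\rho(z,x)+c-\varphi_h(x). \tag{4}
$$

For the home chart, the triangle inequality and (A2) give

$$
C_z(h(x))-\varphi_{h(x)}(x)\le\lambda^{-1}\rho(z,x). \tag{5}
$$

Together, (4) and (5) show that $C_z$ is consistent at every state, and that

$$
\lambda^{-1}\rho(z,x)-\beta\le\Phi_z(x)\le\lambda^{-1}\rho(z,x).
$$

Define the quasi-metric

$$
\sigma(u,v)=\max_z\big(\Phi_z(v)-\Phi_z(u)\big)_+ .
$$

Inequality (3) gives $\sigma\le\bar g$. Taking $z=u$ gives $\sigma(u,v)\ge\lambda^{-1}\rho(u,v)-\beta$.

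*Part (b).* Form a directed graph on the charts whose supports meet $W$. For each $v\in W$ and each chart $h$ with $0<\varphi_h(v)\le c$, add an arc $h\to h(v)$ of length $\varphi_{h(v)}(v)-\varphi_h(v)$. These lengths are positive by (A2). A vector $C$ is consistent at every state of $W$ exactly when, along each arc, $C$ increases by at most the length of the arc.

For each chart $f$ with $\varphi_f(u)>0$, let

$$
C^f(h)=\varphi_f(u)+\operatorname{dist}(f,h),
$$

where $\operatorname{dist}$ is the shortest-path distance in this graph. Each $C^f$ is consistent on $W$. Put

$$
F(u,v)=\max_f\big(\Phi_{C^f}(v)\big)_+ .
$$

Since $\Phi_{C^f}(u)\le C^f(f)-\varphi_f(u)=0$, we have $F(u,u)=0$. Applying (3) to each $C^f$ gives $F(u,v')\le F(u,v)+\bar g(v,v')$.

To compare with $\sigma$, fix $z$ and let $f$ attain the minimum in $\Phi_z(u)$. Since $C_z$ is consistent, every chart $h$ of the graph satisfies

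$$
C_z(h)\le C_z(f)+\operatorname{dist}(f,h)=\Phi_z(u)+C^f(h).
$$

Hence $\Phi_z(v)-\Phi_z(u)\le\Phi_{C^f}(v)\le F(u,v)$ for $v\in W$. Maximizing over $z$ gives $\sigma(u,v)\le F(u,v)$.

The graph has at most $|W|D$ vertices and at most $|W|D$ arcs. At most $D$ runs of Dijkstra's algorithm, followed by evaluation of the envelopes, take time $\widetilde O(|W|D^2)$. Neither $\rho$ nor $\sigma$ is used in the computation. ∎

**Proof of Lemma 5.** Let $\rho'=\Lambda\sigma$, a quasi-metric by Lemma 10. The new charts take integer values in $[0,\beta]$ and satisfy (A1), by Lemma 3.

Fix a selected pair $(o,r)$, with $U$ and $F$ as in Algorithm 2, and write $\varphi'=\varphi'_{o,r}$. Lemmas 4(b) and 10 give, for $x,y\in U$,

$$
\Lambda F(o,o)=0,\qquad
\rho'(o,y)\le\Lambda F(o,y),\qquad
\Lambda F(o,y)\le\Lambda F(o,x)+\Lambda\bar g(x,y). \tag{6}
$$

*Near pairs stay near.* Suppose $\Lambda\bar g(x,y)\le1$. By Lemma 2, $x$ and $y$ are adjacent.

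- If both lie in $U$, then $\operatorname{hop}(o,\cdot)$ differs on them by at most $1$. So does $\lceil\Lambda F(o,\cdot)\rceil$, by (6) and the symmetry of $\Lambda\bar g$. Hence $|\varphi'(x)-\varphi'(y)|\le1$.
- If only one lies in $U$, its hop distance from $o$ is exactly $Qr$, so $\varphi'$ vanishes on both.
- If neither lies in $U$, then $\varphi'$ again vanishes on both.

This holds for every new chart, so $g'(x,y)\le1$.

*The home condition.* Let $(o,r)$ be the home chart of $x$. A shortest path from $o$ to $x$ has at most $r$ edges and stays in $U$. Along each edge, in either direction, $\rho'\le\Lambda\bar g\le c$ by Lemmas 2 and 4(a). Summing along the path and using (6) gives

$$
\rho'(x,o)\le cr,\qquad \Lambda F(o,x)\le cr .
$$

Therefore $\varphi'(x)\ge(Q-c)r>c$.

If $\varphi'(y)>0$, then $\rho'(o,y)\le\Lambda F(o,y)\le Qr$. Since $Q=5Tc$,

$$
\lambda(Q-2c)=Q+3c-2c/T\ge Q+c .
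$$

Using $r\ge1$, we conclude that

$$
\rho'(x,y)\le(Q+c)r\le\lambda(Q-2c)r\le\lambda\big(\varphi'(x)-c\big).
$$

This is (A2).

*Time.* Each ball requires at most $b$ calls to Lemma 4(b), with $|W|\le b|U|$. Each chart value is then found by binary search over $\{0,\dots,Qr\}$, using Lemma 10(a). Since $\sum|U|\le nD$, the total is $\widetilde O(nD^3)$. ∎

**Proof of Theorem 1.** Put $\delta_t=p_t/\varepsilon=\Lambda^t0$. Let $g_t$ be the distance of the atlas after $t$ rounds. We show by induction that this atlas is an atlas for some quasi-metric $\rho_t$, with

$$
\delta_t(x,y)\le1\ \Longrightarrow\ g_t(x,y)\le1,
\qquad\qquad
\delta_t\le\lambda^t(\rho_t+t\beta). \tag{7}
$$

For $t=0$, take $\rho_0=0$. The constant chart satisfies (A1), (A2) and (7).

Assume (7) at $t$. Let $\sigma_t$ be given by Lemma 4 and put $\rho_{t+1}=\Lambda\sigma_t$. By Lemma 5, the next atlas is an atlas for $\rho_{t+1}$.

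If $\delta_{t+1}(x,y)\le1$, then $(x,y)$ is $1$-matched under $\delta_t$. Since $\{\delta_t\le1\}\subseteq\{\bar g_t\le1\}$, it is also $1$-matched under $\bar g_t$. So $x$ and $y$ share a bucket in round $t+1$ by Lemma 2, and $g_{t+1}(x,y)\le1$ by Lemma 5.

For the second part of (7), Lemma 4(a) gives

$$
\delta_t\le\lambda^{t+1}\big(\sigma_t+(t+1)\beta\big).
$$

Applying $\Lambda$ and Lemma 10(b) yields $\delta_{t+1}\le\lambda^{t+1}(\rho_{t+1}+(t+1)\beta)$. This completes the induction.

We have just seen that every pair with $p_T\le\varepsilon$ shares a bucket in round $T$. Conversely, a pair sharing such a bucket has $\rho_T\le\Lambda\bar g_{T-1}\le c$. By (7),

$$
\delta_T(x,y)\le3(c+T\beta)\le\alpha .
$$

Each of the $T$ rounds takes time $\widetilde O(nD^3)=\widetilde O(n^{1+3/k})$. ∎

## E Proofs of Theorems 7 and 8

**Proof of (1).** Fix $r\ge0$, and let $u_t$ be the largest value of $d$ on pairs with $p_t\le r$. Then $u_0\le H$. If $p_{t+1}(x,y)\le r$, the rewards differ by at most $r$, and for each action some coupling has $p_t\le r$ except with probability $r$. Therefore

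$$
u_{t+1}\le r+\gamma(u_t+rH)=rH+\gamma u_t .
$$

It follows that $u_T\le rH^2+\gamma^TH$. Take $r=p_T(x,y)$. ∎

**Homogeneous blocks.** Two states in one block of an $\varepsilon$-homogeneous partition satisfy $p_t\le\varepsilon$ for every $t$. This follows by induction on $t$, because their successors can be coupled to lie in a common block with probability at least $1-\varepsilon$.

**Proof of Theorem 7.** Distinct representatives are not adjacent. Each bucket is therefore scanned at most once, and $\psi$ is computed from the index in time $\widetilde O(n)$.

By Theorem 1, distinct representatives satisfy $p_T>\varepsilon$. They lie in different blocks of every $\varepsilon$-homogeneous partition, so there are at most $N_\varepsilon$ of them.

Each $x$ shares a bucket with $\psi(x)$, and $\gamma^T\le\varepsilon$. By (1),

$$
d(x,\psi(x))\le H^2\alpha\varepsilon+H\varepsilon\le2\alpha H^2\varepsilon .
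$$

Let $E=\max_x|V^*(x)-\bar V^*(\psi(x))|$. At a representative $z$, comparing the two Bellman equations gives $|V^*(z)-\bar V^*(z)|\le\gamma E$. Since $V^*$ is $1$-Lipschitz for $d$, we obtain $E\le2\alpha H^2\varepsilon+\gamma E$. Hence $E\le2\alpha H^3\varepsilon$. ∎

**Proof of Theorem 8.** Build the index with $\varepsilon=\Delta/(4\alpha H^2)$. The choice of $T$ gives $\gamma^TH\le\Delta/4$. By Theorem 1 and (1), adjacent states satisfy $d\le\Delta/2$. This proves the last assertion. Under the margin, it also shows that adjacent states belong to one cluster.

Now let $x$ and $y$ belong to one cluster, and note that $\tau\le\gamma\Delta\varepsilon$. Their rewards differ by at most $\tau\le\varepsilon$. For each action, an optimal coupling has expected distance at most $\tau/\gamma$. By Markov's inequality, it places the successors in different clusters with probability at most $\tau/(\gamma\Delta)\le\varepsilon$.

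The clusters therefore form an $\varepsilon$-homogeneous partition. So $p_T(x,y)\le\varepsilon$, and $x,y$ are adjacent. Adjacency is thus exactly membership in a common cluster, and the fibers of $\psi$ are the clusters. ∎

## F Proof of Proposition 9

We encode OV by two automata, in the manner of Wehar (2016) and of Groote and Martens (2024), and then compose copies of them in series.

**Two automata.** Let the vectors be $X_i$ and $Y_j$, with $i,j\in\{0,1\}^\nu$. Both automata read a binary word $(i,j,z)$ of length $L=2\nu+\nu^2$.

- Automaton $0$ stores $i$, ignores $j$, and accepts if $X_i\le z$ coordinatewise.
- Automaton $1$ ignores $i$, stores $j$, and accepts if $\langle Y_j,z\rangle=0$.

Each is deterministic and layered, with $O(N)$ states per layer. They accept a common word if and only if an orthogonal pair exists.

**The MDP.** Let $K=\lceil\sqrt\nu\rceil+2$ and $\Delta=2^{-K-1}$. The two actions are the letters $0$ and $1$. For each $\kappa=1,\dots,K$, take a copy of both automata, with initial states $s_\kappa^0$ and $s_\kappa^1$. The remaining transitions do not depend on the action.

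- In the last layer of copy $\kappa$, an accepting state of automaton $e$ moves to $s_{\kappa-1}^e$. A rejecting state moves to $s_{\kappa-1}^0$ or $s_{\kappa-1}^1$ with equal probability.
- The state $s_0^e$ pays $e$ and moves to a flag state. The flag pays $1$ and moves to an absorbing sink.
- A top state $x$ moves to $s_K^0$. A top state $y$ moves to $s_K^1$ with probability $2^{-K}$, and otherwise to $s_K^0$.

All other rewards are zero. Every state reaches the sink in a fixed number of steps, its *depth*. The top states have depth $M=3+K(L+1)$. Set $\gamma=1-1/(2M)$, so that $\gamma^M\ge1/2$. The construction takes time $N^{1+o(1)}$, and it has $n=N^{1+o(1)}$ and $H=2M=\nu^{O(1)}$.

**The distinguished pairs.** After a word has been read in copy $\kappa$, the two sides have distributions on $\{s_{\kappa-1}^0,s_{\kappa-1}^1\}$. Their total variation distance is $1$, $1/2$ or $0$ according as both, one or neither of the automata accepted. Let $\theta$ be its maximum over all words. Then $\theta=1$ if an orthogonal pair exists, and $\theta\le1/2$ otherwise. Since $d(s_0^0,s_0^1)=1$, the fixed-point equation gives

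$$
d(s_K^0,s_K^1)=(\gamma^{L+1}\theta)^K,
\qquad
d(x,y)=\gamma\,2^{-K}(\gamma^{L+1}\theta)^K .
$$

If an orthogonal pair exists, these distances are at least $1/2$ and at least $\Delta$, respectively. Otherwise they are at most $2^{-K}$ and at most $4^{-K}=4\Delta^2$.

**All other pairs.** Consider states of depths $j<j'$. After $j'-1$ steps, the deeper state is at the flag and the other is at the sink. Their distance is therefore at least $\gamma^{j'-1}\ge1/2$.

Now consider states of equal depth $j$, with $2\le j<M$. At depth $2$ their distance is $0$ or $1$. At greater depths their rewards agree. Transitions are deterministic except at $K$ depths, where all probabilities are multiples of $1/2$. At those depths some optimal coupling also has masses that are multiples of $1/2$. By induction on $j$, the distance is an integer multiple of $\gamma^{j-2}2^{-K}$. It is thus either $0$ or at least $\Delta$. Depths $0$ and $1$ each contain a single state.

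**Conclusion.** The MDP has margin $(4\Delta^2,\Delta)$, and $x,y$ lie in one cluster exactly when no orthogonal pair exists. Since $H/\Delta=N^{o(1)}$, an algorithm as in (i) would solve OV in time $N^{2-\zeta+o(1)}$.

The two cases for $d(s_K^0,s_K^1)$ differ by a factor of at least $2^{K-1}$, which exceeds every fixed polynomial in $H\log n$ for large $N$. An algorithm as in (ii) would therefore also solve OV in that time. ∎
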